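# The Price of Feedback in Active Fine-Tuning of Multi-Task Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Active Multi-task Fine-tuning (AMF) requests the demonstrations that are most informative about an expert policy. Its known guarantee for a Gaussian process imitator is a performance gap of $O(\gamma_{Hn}/\sqrt n)$ after $n$ demonstrations of length $H$, where $\gamma$ is the maximum information gain. Static regression suggests that the exponent of $\gamma$ should be $1/2$. We show that the worst-case exponent is $3/4$, up to logarithms. The setting is the posterior-mean imitator with the exact AMF criterion, a bounded kernel, bounded noise, a Lipschitz expert Q-function and a coverage condition. The lower bounds use constructed kernels and demonstrations of length two. The loss arises because the demonstrator's noise changes the next state.

For fixed instances with $\gamma_n=O(n^\alpha)$, we find sharp thresholds for convergence. The threshold is $\alpha=4/5$ if the criterion averages over past trajectories, and $\alpha=2/3$ if it conditions on them. Above these thresholds the gap can be unbounded, with at most five states, reward $-|a|$ and a pre-trained policy that is already optimal. Drawing every second task from the target distribution gives convergence for all $\alpha<1$.

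## 1. Introduction

Pre-trained policies are commonly adapted by cloning additional demonstrations. When there are many tasks, the learner must also choose which ones to request. Bagatella et al. (2025) proposed AMF for this purpose. They bounded its gap to the expert by $O(\gamma_{Hn}/\sqrt n)$, and interpreted this as convergence under sublinear information gain. The bound itself vanishes only when $\gamma_{Hn}=o(\sqrt n)$.

One might expect this to be slack in the analysis. The AMF criterion depends on posterior covariances and never reads the demonstrated actions. In static regression, such a rule selects inputs independently of the noise, which saves a factor $\sqrt{\gamma_n}$ in the confidence intervals.

A dynamical system breaks this independence. Consider a demonstrator whose hand slips to the left. The slip corrupts the current action label, and it also determines the state at which the next label is collected. This leads to our question: *how much of the static rate survives when demonstrations are trajectories?*

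Our contributions, under Assumption 3.1 below, are the following.

- We improve the guarantee to $\tilde O((1+\gamma_{Hn})^{3/4}/\sqrt n)$, and give matching examples of dimension $2d+2$ for every large $d$ and every $n\ge2d$.
- For the criterion analyzed by Bagatella et al., which we call *open-loop*, we determine the worst-case rate exponent under each polynomial bound on $\gamma_n$.
- We show that conditioning on the observed trajectories, which we call *closed-loop*, strictly lowers the threshold for convergence.
- We show that the loss disappears if half of the tasks are sampled passively, or if actions do not affect the state.

For fixed instances with $\gamma_n=O(n^\alpha)$ and $0<\alpha<1$, the results are as follows.

| Selection rule | Worst-case exponent of $n$ in the gap | Convergence |
|---|---|---|
| Open-loop AMF, earlier bound | at most $\alpha-\frac12$ | for $\alpha<\frac12$ |
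| Open-loop AMF | exactly $\max\{\frac{\alpha-1}2,\frac{5\alpha}4-1\}$ | for $\alpha<\frac45$; can fail for $\alpha>\frac45$ |
| Closed-loop AMF | at most $\frac{3\alpha}4-\frac12$; exact for $\alpha>\frac23$ | for $\alpha<\frac23$; can fail for $\alpha>\frac23$ |
| Half of the tasks sampled passively | at most $\frac{\alpha-1}2$ | for all $\alpha<1$ |

## 2. Related Work

**Data Selection.** AMF adapts the mean marginal information gain of MacKay (1992) to trajectories. Hübotter et al. (2024) analyze the static criterion and its relatives under submodularity-type conditions. Qing et al. (2026) obtain rates for integrated variance reduction by restricting queries to points of large variance. In these works, the noise in one label does not move the next input through a dynamical system.

**Adaptive Regression.** Pointwise confidence intervals need no factor $\sqrt{\gamma_n}$ when the design is independent of the noise (Vakili et al., 2021). For adaptive designs, the standard bound does contain this factor (Abbasi-Yadkori, 2013). Khamaru et al. (2021) and Lattimore (2023) show that adaptivity has a real cost, and Hu and Simchi-Levi (2026) do so for polynomially growing information gain. We borrow from this line of work the idea of aligning later inputs with earlier noise. There, the sampling rule is part of the construction. Here it is prescribed to be AMF, and the error is averaged over the distribution that AMF targets. These constraints produce different exponents.

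**Feedback Bias.** The bias of least squares in short panels with many nuisance parameters goes back to Nickell (1981). Mikusheva and Sølvsten (2023) and Mikusheva et al. (2025) study it with many regressors. Our Lemma B.2 is a ridge version of this effect. What we add is a determination of how much of the bias AMF can transfer to the target tasks.

**Noisy Experts.** Sriraman et al. (2026) prove lower bounds exponential in the horizon for offline imitation of corrupted experts. Our examples have horizon two and do not rely on compounding errors.

## 3. Background

### 3.1 Multi-Task Imitation

We consider a contextual MDP with scalar actions, discount $\lambda\in(0,1)$, initial distribution $\mu_0$ and target task distribution $\mu_c$. Transitions do not depend on the task. As in Assumption A.2 of Bagatella et al., rewards may depend on the action. We write $x=(s,c)$ for a state-task pair.

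A demonstration of task $c$ is an $H$-step rollout with actions $a_h=\pi^\star(s_h,c)+\epsilon_h$. The *target occupancy* $\nu$ is the law of $(s_h,c)$ in such a rollout, with $c\sim\mu_c$ and $h$ uniform.

**Assumption 3.1.**

1. The kernel is $k(x,x')=\phi(x)^\top\phi(x')$, with features in a separable Hilbert space and $\|\phi(x)\|\le1$. The expert is $\pi^\star=\phi^\top\theta^\star$, with $\|\theta^\star\|\le B$.
2. The noise is drawn afresh at each step, has mean zero, and lies in $[-1,1]$.
3. $Q^{\pi^\star}$ is $L_Q$-Lipschitz in the action. The normalized discounted state-task occupancy of every deterministic policy is at most $\kappa\nu$.

The earlier bound scales with $1/\tau_{\min}$, where $\tau_{\min}$ is the smallest probability that a demonstration visits a given state. If $\tau_{\min}>0$, our coverage condition holds with $\kappa=H/\tau_{\min}$.

**Modeling assumptions.** The imitator is the Gaussian process posterior mean with unit noise variance. We take the pre-trained policy to be the prior mean, normalized to zero. With sums over the $nH$ observations, let

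$$V_n=I+\sum\phi\phi^\top,\qquad S_n=\sum\phi\,\epsilon,\qquad \hat\theta_n=\theta^\star+V_n^{-1}(S_n-\theta^\star).$$

Then $\pi_n=\phi^\top\hat\theta_n$ and $\sigma_n^2=\phi^\top V_n^{-1}\phi$. The maximum information gain is

$$\gamma_n=\sup_{x_1,\dots,x_n}\tfrac12\log\det\Big(I+\sum_i\phi(x_i)\phi(x_i)^\top\Big).$$

Put $\mathrm{err}_n=\int|\pi_n-\pi^\star|\,d\nu$ and $C_0=\kappa L_Q/(1-\lambda)$. The performance difference lemma (Kakade and Langford, 2002) bounds the gap in discounted return:

$$\mathrm{gap}_n:=J^{\pi^\star}_{\mu_c}-J^{\pi_n}_{\mu_c}\le C_0\,\mathrm{err}_n.\tag{1}$$

### 3.2 Active Task Selection

In the Gaussian model, demonstration $t+1$ provides information $\log(\sigma_t(x)/\sigma_{t+1}(x))$ about the policy at $x$. This is read as zero if $\phi(x)=0$. Define the *gain* of task $c$ by

$$G_t(c)=\mathbb E\Big[\int\log\frac{\sigma_t}{\sigma_{t+1}}\,d\nu\ \Big|\ \text{first $t$ demonstrations},\ c_{t+1}=c\Big].$$

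We study two rules.

- **Open-loop AMF** maximizes $\mathbb E\,G_t(c)$. This is Equation 1 of Bagatella et al., as made precise in their Appendix A. Its task sequence is deterministic.
- **Closed-loop AMF** maximizes $G_t(c)$. It substitutes the observed past trajectories for the expectation over them, as their practical algorithm does.

Both rules use exact trajectory distributions. We assume that the maxima are attained, and break ties by a fixed ordering of the tasks.

## 4. Main Results

### 4.1 Performance Guarantees

Let $\ell_n=\frac12\log(1+nH)$.

**Theorem 4.1** (Upper bound). *Under Assumption 3.1, both AMF rules satisfy, for all $n\ge1$,*

$$\mathbb E\,\mathrm{gap}_n\le3C_0\big(B+\sqrt{2\gamma_{Hn}+2}\big)\,\gamma_n^{1/4}\sqrt{\frac{1+\ell_n}{n}}.$$

*Closed-loop AMF also satisfies $\mathrm{gap}_n=O\big((1+\gamma_{Hn})^{3/4}\log n/\sqrt n\big)$ almost surely.*

This bound has no explicit factor exponential in $H$. It also does not use the earlier assumptions of smooth mutual information and diminishing informativeness (A.3 and A.5 in Bagatella et al.).

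Call an instance *simple* if it has the following properties:

- It has finitely many states, Lipschitz dynamics and $H=2$.
- The reward is $-|a|$, the expert is $\pi^\star=0$, and the noise is uniform on $\{\pm1\}$.
- Assumption 3.1 holds with $B=0$, $L_Q=1$ and $\kappa=4$.

Simple instances meet the regularity conditions in Informal Assumption 4.1 of Bagatella et al. Their pre-trained policy is optimal, so the whole gap is caused by fine-tuning.

**Theorem 4.2** (Matching lower bound). *There is an absolute constant $C$ such that, for all integers $d\ge C$ and $n\ge2d$, some simple instance with features of dimension $2d+2$ has the following property. Under either AMF rule, with probability at least $1-C/d$,*

$$\mathrm{gap}_n\ge\frac{d^{3/4}}{C(1-\lambda)\sqrt n}.$$

*On this instance $\gamma_{2n}\le(d+1)\log(1+2n)$. Diminishing informativeness also holds throughout the run: $\max_c\mathbb E\,G_t(c)$ is non-increasing for $0\le t\le n$.*

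### 4.2 When does AMF converge?

The instance in Theorem 4.2 depends on $n$. In the next two results it is fixed, so the lower bounds also exclude improvements with instance-dependent constants.

**Theorem 4.3** (Open loop). *Let $0<\alpha<1$ and $\rho(\alpha)=\max\{\frac{\alpha-1}2,\frac{5\alpha}4-1\}$.*

1. *Under Assumption 3.1 and $\gamma_n=O(n^\alpha)$, open-loop AMF has $\mathbb E\,\mathrm{gap}_n\le n^{\rho(\alpha)+o(1)}$.*
2. *There is a simple instance with five states, countably many tasks, $\tau_{\min}=1/4$ and $\gamma_n=O(n^\alpha)$ on which open-loop AMF has*
$$\limsup_{n\to\infty}\frac{\log\mathbb E\,\mathrm{gap}_n}{\log n}=\rho(\alpha).$$

**Theorem 4.4** (Closed loop).

1. *Under Assumption 3.1 and $\gamma_n=O(n^\alpha)$ with $\alpha<2/3$, closed-loop AMF has $\mathrm{gap}_n\to0$ almost surely.*
2. *For each $2/3<\alpha<1$, there is a simple instance with three states, countably many tasks, $\tau_{\min}=1/2$ and $\gamma_n=O(n^\alpha)$ on which closed-loop AMF has, almost surely,*
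$$\limsup_{n\to\infty}\frac{\log\mathrm{gap}_n}{\log n}=\frac{3\alpha}4-\frac12>0.$$

### 4.3 What causes the loss?

The loss requires both active selection and feedback.

**Proposition 4.5.** *Let Assumption 3.1 hold. Suppose that either (a) every odd-numbered task is drawn independently from $\mu_c$, with the other tasks chosen by any rule, or (b) transitions do not depend on the action and either AMF rule is used. Then, for an absolute constant $C$,*

$$\mathbb E\,\mathrm{gap}_n\le CC_0(1+B)\sqrt{\frac{(1+\gamma_{Hn})\log(2nH)}n}.$$

Intuitively, consider $d$ target tasks with posterior standard deviation of order $\sqrt{d/n}$. They can share a feature that carries a fraction $d^{-1/2}$ of their variance without becoming attractive to AMF. Feedback in the demonstrations of other tasks can bias the coefficient of that feature by $\sqrt d$ standard deviations. The error on each of the $d$ tasks is then of order

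$$\sqrt{d/n}\cdot d^{-1/4}\cdot\sqrt d=d^{3/4}/\sqrt n.$$

The upper bound shows that AMF reacts to any stronger sharing.

## 5. Discussion

A selection rule that ignores action labels does not inherit the guarantees of static regression when its data are trajectories. For AMF, the worst-case price is a factor $\gamma^{1/4}$ up to logarithms, and interleaving passive samples removes it.

The results have several limitations. The lower bounds concern the posterior mean and constructed kernels, and do not assert failure for Matérn kernels or for other estimators. We do not analyze importance-sampling estimates of the criterion. We verify diminishing informativeness only for Theorem 4.2, and do not verify smooth mutual information for any example. The examples therefore do not contradict the formal theorem of Bagatella et al.

An unbounded gap requires an unbounded reward. With the reward $-\min\{|a|,1\}$, the example of Theorem 4.4 still has $\mathrm{gap}_n\ge n^{-o(1)}$ along a subsequence (Appendix B.5). The exact closed-loop exponent for fixed instances with $\alpha<2/3$ remains open, as does convergence at the two thresholds.

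## References

- Abbasi-Yadkori, Y. (2013). *Online learning for linearly parametrized control problems.* PhD thesis, University of Alberta.
- Bagatella, M., Hübotter, J., Martius, G., Krause, A. (2025). Active fine-tuning of multi-task policies. ICML. arXiv:2410.05026.
- Hsu, D., Kakade, S., Zhang, T. (2012). Tail inequalities for sums of random matrices that depend on the intrinsic dimension. *Electronic Communications in Probability* 17.
- Hu, H., Simchi-Levi, D. (2026). Tight sequential confidence intervals for online kernel regression. arXiv:2611.19772.
- Hübotter, J., Sukhija, B., Treven, L., As, Y., Krause, A. (2024). Transductive active learning: theory and applications. NeurIPS.
- Kakade, S., Langford, J. (2002). Approximately optimal approximate reinforcement learning. ICML.
- Khamaru, K., Deshpande, Y., Lattimore, T., Mackey, L., Wainwright, M. (2021). Near-optimal inference in adaptive linear regression. arXiv:2107.02266.
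- Lattimore, T. (2023). A lower bound for linear and kernel regression with adaptive covariates. COLT.
- MacKay, D. (1992). Information-based objective functions for active data selection. *Neural Computation* 4.
- Mikusheva, A., Sølvsten, M. (2023). Linear regression with weak exogeneity. arXiv:2308.08958.
- Mikusheva, A., Sølvsten, M., Jing, B. (2025). Estimation and exclusion restrictions in clustered linear models. arXiv:2508.12860.
- Nickell, S. (1981). Biases in dynamic models with fixed effects. *Econometrica* 49.
- Qing, J., Moss, H., Sachs, M. (2026). Active learning for Gaussian process regression under self-induced Boltzmann weights. arXiv:2605.10654.
- Srinivas, N., Krause, A., Kakade, S., Seeger, M. (2010). Gaussian process optimization in the bandit setting: no regret and experimental design. ICML.
- Sriraman, V., Liu, P., Hsu, D., Block, A. (2026). Behavior cloning is not all you need: the optimality of on-policy distillation for noisy expert feedback. arXiv:2606.30923.
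- Vakili, S., Bouziani, N., Jalali, S., Bernacchia, A., Shiu, D. (2021). Optimal order simple regret for Gaussian process bandits. NeurIPS.

## A. Upper bounds

The argument has three steps:

- The total information about a single target is logarithmic, so some round has small gain.
- A small gain bounds both the average posterior deviation and the average effect of an error in any one direction.
- For independent demonstrations, the effect of feedback is controlled by squared leverages.

Write $\|v\|_V^2=v^\top Vv$, and define

$$\bar G_t=\int G_t\,d\mu_c,\qquad q_n=\frac1n+\min_{t<n}\bar G_t,\qquad R_n=\sup_{\|v\|_{V_n}\le1}\int|\phi^\top v|\,d\nu.$$

Since $V_n\succeq I$, we have $R_n\le1$ and

$$\mathrm{err}_n\le R_n\big(B+\|S_n\|_{V_n^{-1}}\big).\tag{2}$$

### A.1 The exponent 3/4

**Lemma A.1** (Information budget). *Both AMF rules satisfy $\sum_{t<n}\mathbb E\,G_t(c_{t+1})\le\ell_n$ and $\mathbb E\,q_n\le(1+\ell_n)/n$. For closed-loop AMF, almost surely, $\sum_{t<n}G_t(c_{t+1})=O(\log^2n)$ and $q_n=O(\log^2n/n)$.*

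*Proof.* Let $X_t=\int\log(\sigma_t/\sigma_{t+1})\,d\nu\ge0$. Since $V_n\preceq(1+nH)I$, telescoping gives $\sum_{t<n}X_t\le\ell_n$. The conditional mean of $X_t$ is $G_t(c_{t+1})$, and both rules have $\mathbb E\bar G_t\le\mathbb E\,G_t(c_{t+1})$. This proves the first two claims.

As $\exp(-y)\le1-y/2$ on $[0,1]$, the process

$$\exp\Big(\ell_n^{-1}\sum_{t<j}\big(\tfrac12G_t(c_{t+1})-X_t\big)\Big),\qquad j\le n,$$

is a supermartingale. Hence $\sum_{t<n}G_t(c_{t+1})\le2\ell_n(1+2\log n)$ with probability at least $1-n^{-2}$. Apply Borel–Cantelli, and note that $\bar G_t\le G_t(c_{t+1})$ in closed loop. ∎

The next lemma uses the standard greedy log-determinant argument (Srinivas et al., 2010).

**Lemma A.2.** *For each $n$ there is an orthogonal projection $\Pi$ of rank at most $3\gamma_n$ with $\sup_x\|(I-\Pi)\phi(x)\|^2\le8\gamma_n/n$.*

*Proof.* Choose $n$ points in sequence, each with current posterior variance $v_i$ at least $3/4$ of the supremum. Let $W$ be the resulting precision operator. Variances decrease and $v_i\le1$, so

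$$\frac{3n}4\sup_x\phi^\top W^{-1}\phi\le\sum_iv_i\le\frac{\sum_i\log(1+v_i)}{\log2}=\frac{\log\det W}{\log2}\le3\gamma_n.$$

Let $\Pi$ project onto the eigenspaces of $W$ with eigenvalue at least $2$. Its rank is at most $\log\det W/\log2$, and $I-\Pi\preceq2W^{-1}$. ∎

**Lemma A.3** (Consequences of a small gain). *For any task sequence,*

$$\int\sigma_n\,d\nu\le\sqrt{20\gamma_nq_n},\qquad R_n^2\le9\sqrt{\gamma_n}\,q_n.$$

*Proof.* Let $t<n$ minimize $\bar G_t$. Since $V_n\succeq V_t$, it suffices to bound $\int\sigma_t\,d\nu$ and $R_t$. Put $\psi=V_t^{-1/2}\phi$, so that $\|\psi\|=\sigma_t\le1$. Omitting points with $\psi=0$, define

$$\Omega=\int\frac{\psi\psi^\top}{\|\psi\|}\,d\nu.$$

Write $\psi=\psi(x)$ and $\psi'=\psi(x')$. One observation at $x'$ provides information about $x$ equal to

$$-\frac12\log\Big(1-\frac{(\psi^\top\psi')^2}{\|\psi\|^2(1+\|\psi'\|^2)}\Big)\ge\frac{(\psi^\top\psi')^2}{4\|\psi\|^2}.$$

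A demonstration is at least as informative as any one of its observations. Averaging over the step and over $c\sim\mu_c$ gives

$$4\bar G_t\ge\iint\frac{(\psi^\top\psi')^2}{\|\psi\|^2}\,d\nu\,d\nu\overset{(i)}\ge\iint\frac{(\psi^\top\psi')^2}{\|\psi\|\|\psi'\|}\,d\nu\,d\nu=\|\Omega\|_{\rm HS}^2,$$

where (i) uses symmetry in $x,x'$ and the AM–GM inequality.

Take $\Pi$ from Lemma A.2, and let $\Pi'$ project onto the range of $V_t^{-1/2}\Pi$. Then $\|(I-\Pi')\psi\|\le\|(I-\Pi)\phi\|$. Therefore

$$\int\sigma_t\,d\nu=\operatorname{tr}\Omega=\operatorname{tr}(\Pi'\Omega)+\int\frac{\|(I-\Pi')\psi\|^2}{\|\psi\|}\,d\nu\le\sqrt{12\gamma_n\bar G_t}+\sqrt{8\gamma_n/n}\le\sqrt{20\gamma_nq_n}.$$

Finally, for a unit vector $v$, Cauchy–Schwarz gives

$$\Big(\int|\psi^\top v|\,d\nu\Big)^2\le\operatorname{tr}\Omega\cdot v^\top\Omega v\le\sqrt{20\gamma_nq_n}\cdot2\sqrt{q_n}\le9\sqrt{\gamma_n}\,q_n.\qquad∎$$

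**Proof of Theorem 4.1 and Theorem 4.4(1).** Integrating the tail in Lemma C.2 gives $\mathbb E\|S_n\|^2_{V_n^{-1}}\le2\gamma_{Hn}+2$. Apply Cauchy–Schwarz to (2), and then use Lemmas A.1 and A.3 and (1). For the almost sure bound, use the last claim of Lemma A.1, and let $\delta\downarrow0$ in the time-uniform Lemma C.2. This bound tends to zero when $\alpha<2/3$. ∎

### A.2 Independent demonstrations

**Lemma A.4.** *Suppose that the $n$ demonstrations are independent. Let $\bar V=\mathbb EV_n$ and $L=128H\log(2nH)$. Then $\bar V\preceq2LV_n$ with probability at least $1-(nH)^{-3}$.*

*Proof.* Let $W=\bar V+(L-1)I$. Let $Y_t$ be the sum of $W^{-1/2}\phi\phi^\top W^{-1/2}$ over demonstration $t$. Then $0\preceq Y_t\preceq(H/L)I$, and $\sum_t\mathbb EY_t$ has norm at most $1$ and trace at most $nH$.

Apply Lemma C.3 to $\mathbb EY_t-Y_t$ with $b=v=H/L$, $D=nH$ and $y=8\log(2nH)$. Its threshold is $\sqrt{1/8}+1/48<1/2$, and its failure probability is at most $nH\exp(-y/2)\le(nH)^{-3}$. Outside the failure event,

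$$LV_n\succeq V_n+(L-1)I\succeq W/2\succeq\bar V/2.\qquad∎$$

**Proof of Proposition 4.5.** In case (a), apply Lemma A.4 to the $n'=\lceil n/2\rceil$ passive demonstrations. Their expected precision dominates $n'H\int\phi\phi^\top d\nu$, and the other demonstrations only increase $V_n$. Thus $\mathbb ER_n^2\le256\log(2nH)/n'+(n')^{-3}$. Now use (2) as in the proof of Theorem 4.1.

In case (b), the inputs do not depend on the noise. Conditionally on the inputs, $\mathbb E|\pi_n(x)-\pi^\star(x)|\le(B+1)\sigma_n(x)$. Apply Lemmas A.1 and A.3. ∎

**Lemma A.5** (Feedback term). *In the setting of Lemma A.4,*

$$\mathbb E\big\|(V_n-\bar V)\bar V^{-1}S_n\big\|_{\bar V^{-1}}^2\le8H^2\Big(1+16HL^2\sum_{m\le nH}\frac{\gamma_m^2}{m^2}\Big).$$

*Proof.* Put $\psi=\bar V^{-1/2}\phi$. With sums over demonstration $t$, define

$$A_t=\sum\psi\psi^\top,\qquad\xi_t=\sum\psi\epsilon,\qquad\Delta_t=A_t-\mathbb EA_t,\qquad h_t=\operatorname{tr}A_t.$$

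The pairs $(\Delta_t,\xi_t)$ are independent and centered. We have $\sum_t\mathbb E\xi_t\xi_t^\top\preceq\sum_t\mathbb EA_t\preceq I$ and $\|\xi_t\|^2\le Hh_t\le H^2$. Let $\Theta=\sum_t\mathbb Eh_t^2$, which bounds $\sum_t\mathbb E\|\Delta_t\|_{\rm HS}^2$. The quantity to be bounded is $\mathbb E\|\sum_{s,t}\Delta_s\xi_t\|^2$.

Two off-diagonal terms are orthogonal in expectation unless they have the same unordered pair of indices. Hence

$$\mathbb E\Big\|\sum_{s\ne t}\Delta_s\xi_t\Big\|^2\le2\sum_{s\ne t}\operatorname{tr}\big(\mathbb E\Delta_s^2\;\mathbb E\xi_t\xi_t^\top\big)\le2\Theta.$$

The diagonal terms are independent, with total variance at most $H^2\Theta$. Their mean satisfies, for every unit vector $v$,

$$\sum_t\mathbb E\,v^\top A_t\xi_t\le\Big(\sum_t\mathbb E\,v^\top A_tv\Big)^{1/2}\Big(\sum_t\mathbb E\,\xi_t^\top A_t\xi_t\Big)^{1/2}\le\sqrt{H\Theta}.$$

The whole second moment is therefore at most $2(2+H+H^2)\Theta\le8H^2\Theta$.

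It remains to bound $\Theta$. Take any $m$ of the observations, and let $W\preceq V_n$ be the precision they generate. Their leverages $\phi^\top V_n^{-1}\phi$ sum to at most $\operatorname{tr}(I-W^{-1})\le\log\det W\le2\gamma_m$. So the $m$-th largest leverage is at most $2\gamma_m/m$. On the event of Lemma A.4, this gives

$$\sum_th_t^2\le H(2L)^2\sum_{m\le nH}(2\gamma_m/m)^2.$$

The complementary event contributes at most $nH^2(nH)^{-3}\le1$ to $\Theta$. ∎

**Proof of Theorem 4.3(1).** Open-loop demonstrations are independent. Decompose

$$\hat\theta_n-\theta^\star=-V_n^{-1}\theta^\star+\bar V^{-1}S_n-V_n^{-1}(V_n-\bar V)\bar V^{-1}S_n.$$

At a point $x$, the first term contributes at most $B\sigma_n(x)$. For the second term,

$$\mathbb E|\phi^\top\bar V^{-1}S_n|\overset{(i)}\le\|\phi\|_{\bar V^{-1}}\overset{(ii)}\le\mathbb E\,\sigma_n(x).$$

Here (i) uses $\mathbb ES_nS_n^\top\preceq\bar V$. Step (ii) is Jensen's inequality: $\|\phi\|_{V^{-1}}^{-2}=\min_{\phi^\top v=1}v^\top Vv$ is concave in $V$, so $\|\phi\|_{V^{-1}}$ is convex. By Lemmas A.1 and A.3, these two terms contribute at most $n^{(\alpha-1)/2+o(1)}$ to $\mathbb E\,\mathrm{err}_n$.

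On the event of Lemma A.4, the third term contributes at most

$$R_n\sqrt{2L}\,\big\|(V_n-\bar V)\bar V^{-1}S_n\big\|_{\bar V^{-1}}.$$

By Cauchy–Schwarz and Lemmas A.1, A.3 and A.5, its expectation is at most

$$n^{\alpha/4-1/2+o(1)}\big(1+n^{\alpha-1/2}\big)\le n^{\rho(\alpha)+o(1)}.$$

Outside that event, (2) gives $\mathrm{err}_n\le B+\sqrt{nH}$, which contributes $O(n^{-5/2})$. ∎

## B. Lower bounds

All three examples use the same target structure. They differ in how they bias the shared feature:

- Theorem 4.2 uses rare observations with large features.
- Theorem 4.3 uses frequent observations with small features.
- Theorem 4.4 makes AMF select tasks according to the sign of past noise.

### B.1 The common block

**Dynamics.** Each initial state is either *quiet* or a *switch*. A quiet state leads to a *rest* state. Each switch has two successors of its own, labeled $z=\pm1$. It moves to successor $z$ with probability $(1+z\operatorname{clip}(a))/2$, where the action is clipped to $[-1,1]$. Rest states and successors restart from $\mu_0$.

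Use $H=2$, reward $-|a|$, expert $\pi^\star=0$ and uniform sign noise. In a demonstration, a switch then moves to $z=\epsilon_0$.

Embed states as distinct basis vectors and tasks as distinct integers. The dynamics are Lipschitz, and $Q^{\pi^\star}=-|a|$. Under any policy, the state-task law is at most $2\nu$ at even times and at most $4\nu$ at odd times. Thus the instances are simple.

**Tasks.** A block has parameters $d$ and $n$, with $m=n/d\ge2$. Set $b=1/(8\sqrt m)$. Take orthonormal vectors $e$, $f_1,\dots,f_d$, $u_1,\dots,u_d$ and $g_1,\dots,g_r$. There are three types of task.

- There are $d$ *exposed* tasks, each of weight $1/(2d)$ under $\mu_c$. Task $j$ has feature $b(f_j+d^{-1/4}e)$ at every state.
- There are $r$ *probe* tasks, each of weight $1/(2r)$. Task $l$ has feature $b\min\{1,\sqrt{r/d}\}\,g_l$ at every state.
- *Auxiliary* tasks have weight zero. Each of their features is either a multiple of some $g_l$, or equals $\beta(u_i+zd^{-1/2}e)$ for some $i$ and some $z\in\{0,\pm1\}$.

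The value of $\beta$ is specified in each example. Tasks of positive weight have state-independent features, so $\mathrm{gap}_t=\mathrm{err}_t/(1-\lambda)$. Every gain splits into an *exposed part* and a *probe part*.

Suppose that only auxiliary tasks have been demonstrated. Then $V$ is diagonal except for its $(e,u_i)$ entries. Use the subscript $i$ for the coordinate $u_i$, and put

$$\Lambda=V_{ee}-\sum_i\frac{V_{ei}^2}{V_{ii}}\in[1,V_{ee}].$$

Block inversion gives

$$V^{-1}e=\frac1\Lambda\Big(e-\sum_i\frac{V_{ei}}{V_{ii}}u_i\Big),\qquad\hat\theta_e=\frac1\Lambda\Big(S_e-\sum_i\frac{V_{ei}S_i}{V_{ii}}\Big).\tag{3}$$

Every exposed task has action error $bd^{-1/4}|\hat\theta_e|$. Hence

$$\mathrm{err}\ge\frac{d^{1/4}}{16\sqrt n}\,|\hat\theta_e|.\tag{4}$$

**Lemma B.1.** *Suppose that only auxiliary tasks have been demonstrated. Then every exposed or probe task has gain at most $3/(64n)$. The exposed part of the gain of an auxiliary task lies in $[0,2\beta^2d^{-3/2}]$.*

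*Proof.* We apply Lemma C.1 in each case. Exposed tasks $i$ and $j$ have posterior covariance $b^2(\delta_{ij}+d^{-1/2}/\Lambda)$, and they are uncorrelated with the probes. The gain of an exposed task is thus at most

$$\frac{b^2}{2d}\sum_j(\delta_{ij}+d^{-1/2})^2\le\frac{5b^2}{2d}\le\frac3{64n}.$$

A probe is informative only about itself, and has gain at most $b^2/(2d)$.

The form of the auxiliary features implies $|V_{ei}|/V_{ii}\le d^{-1/2}$. By (3), each auxiliary feature satisfies $|e^\top V^{-1}\phi|\le2\beta/\sqrt d$. The exposed part is therefore at most $\frac14d^{-1/2}\cdot2\cdot4\beta^2/d$. ∎

An *$i$-pair* is a demonstration with labels $(\epsilon,\epsilon')$ and features $\big(\beta u_i,\ \beta(u_i+\epsilon d^{-1/2}e)\big)$.

**Lemma B.2** (Feedback bias). *Suppose that the data involving $e,u_1,\dots,u_d$ consist of $K_i$ $i$-pairs for each $i$, with counts independent of the noise. Then*

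$$\hat\theta_e=-\frac{\beta}{\Lambda\sqrt d}\sum_iY_i,\qquad\Lambda\le1+\frac{\beta^2}d\sum_iK_i,$$

*where, given the counts, the $Y_i$ are independent and satisfy*

$$\mathbb E[Y_i\mid K]=\frac{\beta^2K_i}{1+2\beta^2K_i},\qquad\mathbb E[Y_i^2\mid K]\le2K_i+2.$$

*Proof.* Let $Z_i$, $Z_i'$ and $U_i$ be the sums of $\epsilon$, $\epsilon'$ and $\epsilon\epsilon'$ over the $i$-pairs. Then

$$V_{ii}=1+2\beta^2K_i,\quad V_{ei}=\frac{\beta^2Z_i}{\sqrt d},\quad S_i=\beta(Z_i+Z_i'),\quad S_e=\frac\beta{\sqrt d}\sum_iU_i.$$

Equation (3) gives the claimed form with

$$Y_i=\frac{\beta^2Z_i(Z_i+Z_i')}{1+2\beta^2K_i}-U_i.$$

Given the counts, $Z_i(Z_i+Z_i')$ has mean $K_i$ and second moment at most $4K_i^2$. The variable $U_i$ has mean zero and variance $K_i$. ∎

### B.2 Proof of Theorem 4.2

Take $r=1$, $\beta=1/2$ and a single auxiliary task. There are $d$ switches, each of initial probability $1/n$, and one quiet state of probability $1-d/n\ge1/2$. The auxiliary task has feature $g_1$ at the quiet state and $0$ at the rest state. It has feature $\beta u_i$ at switch $i$, and $\beta(u_i+zd^{-1/2}e)$ at successor $z$ of that switch. The dimension is $2d+2$, which gives the bound on $\gamma_{2n}$.

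**Selection.** Let $M_t\le t$ count the quiet demonstrations. For $t\le n$, the probe part of the auxiliary gain is

$$\frac{1-d/n}4\log\Big(1+\frac1{1+M_t}\Big)\ge\frac1{8(t+2)}\ge\frac1{16n}.\tag{5}$$

By Lemma B.1 and induction, both rules select the auxiliary task in each of the first $n+1$ rounds.

**Bias.** After $n$ rounds, $\sum_iK_i$ has mean $d$ and variance at most $d$. The indicators of $K_i\ge1$ have mean at least $0.63$ and are pairwise negatively correlated. By Chebyshev's inequality, with probability $1-O(1/d)$, we have $\sum_iK_i\le2d$ and at least $d/2$ counts are positive.

Condition on such counts. By Lemma B.2, $\Lambda\le3/2$, and $\sum_iY_i$ has mean at least $d/12$ and variance at most $6d$. So $\sum_iY_i\ge d/24$ with probability $1-O(1/d)$. Then $|\hat\theta_e|\ge\sqrt d/72$, and (4) gives

$$\mathrm{err}_n\ge\frac{d^{3/4}}{1152\sqrt n}.$$

**Diminishing informativeness.** Increasing $M_t$ by one lowers the logarithm in (5) by at least $(M_t+2)^{-2}$. For $t<n$, the expected probe part therefore falls by at least $1/(64n^2)$ from $t$ to $t+1$.

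The expected exposed part is $\mathbb EF(\Lambda_{t+1})-\mathbb EF(\Lambda_t)$, where $F(\Lambda)=-\frac14\log(1+d^{-1/2}/\Lambda)$. On $[1,\infty)$, the function $F$ is concave and increasing, with $F'\le d^{-1/2}/4$. Moreover,

$$\Lambda=1+\frac1{4d}\sum_i\min_y\Big[4y^2+\sum_{i\text{-pairs}}\big(y^2+(y+\epsilon)^2\big)\Big].$$

Each minimizer has $|y|\le1/2$. Hence a new pair raises $\Lambda$ by an amount in $[0,1/d]$, and the increments from different switches add.

Now append two fresh demonstrations to the first $t$. By exchangeability, the change in the expected exposed part is

$$\mathbb E\big[F(\Lambda_{\rm both})-F(\Lambda_{\rm first})-F(\Lambda_{\rm second})+F(\Lambda_{\rm neither})\big].$$

By concavity, the integrand is nonpositive unless both demonstrations start at the same switch. That event has probability $d/n^2$, and on it the integrand is at most $d^{-3/2}/4$. The increase is thus at most $d^{-1/2}/(4n^2)$, which is at most $1/(64n^2)$ for $d\ge256$. ∎

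### B.3 An open-loop block with five states

Let $m\ge2$ be an integer, and take $r=d$ and $\beta=m^{-1/2}$. There is one quiet state and one switch, each of initial probability $1/2$. For $1\le i\le d$, auxiliary task $i$ has feature $\beta g_i$ at the quiet state and $0$ at the rest state. It has feature $\beta u_i$ at the switch, and $\beta(u_i+zd^{-1/2}e)$ at successor $z$.

**Lemma B.3.** *Let $d>4096$. In each of the first $n$ rounds, open-loop AMF selects a task of expected gain at least $1/(16n)$. For an absolute constant $c_1>0$,*

$$\mathbb E\,\mathrm{err}_n\ge c_1\big(\sqrt{d/n}+d^{5/4}/n\big).$$

*Proof.* Suppose that task $i$ has been selected $N_i$ times. Its expected probe part is

$$\frac1{8d}\,\mathbb E\log\Big(1+\frac1{m+M_i}\Big),\qquad M_i\sim\mathrm{Bin}(N_i,\tfrac12).$$

Before $n$ rounds are complete, some $N_i\le m-1$. That task has expected gain at least $1/(16n)$.

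If $N_i=8m$, then $\mathbb E(1+M_i)^{-1}\le2/(N_i+1)$ and Lemma B.1 bound the expected gain by

$$\frac1{32n}+\frac2{n\sqrt d}<\frac1{16n}.$$

By Lemma B.1 and induction, only auxiliary tasks are selected, and all $N_i\le8m$.

The final $N_i$ are deterministic, so Lemma B.2 applies with $K_i=N_i-M_i$. It gives $\Lambda\le2$ and

$$\mathbb E\sum_iY_i\ge\sum_i\frac{\mathbb EK_i}{17m}=\frac d{34}.$$

Hence $\mathbb E|\hat\theta_e|\ge\sqrt{d/m}/68$. By (4), the exposed tasks contribute a constant times $d^{5/4}/n$.

The estimate $\hat\theta_{g_i}$ is $\beta/(1+M_i/m)\ge\beta/9$ times a sum of $M_i$ independent signs. Given $M_i$, the second and fourth moments show that this sum has mean absolute value at least $\sqrt{M_i/3}\ge M_i/\sqrt{24m}$. Since $\sum_i\mathbb EM_i=n/2$, the average of $\mathbb E|\hat\theta_{g_i}|$ is at least $1/90$. The probes therefore contribute at least $b/180$, which is a constant times $\sqrt{d/n}$. ∎

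### B.4 A closed-loop block with three states

Now the only initial state is a switch. Let $m$ be an integer, and take $r=2d$, with probe directions $g_{i,z}$ for $1\le i\le d$ and $z=\pm1$. Put

$$\beta^2=\frac{10^{-5}}m,\qquad\eta=\frac1{768\sqrt m}.$$

The auxiliary tasks are the pairs $(i,w)$ with $w=\pm1$. Their features are

$$\phi(\text{switch},(i,w))=\beta(u_i+wd^{-1/2}e),\qquad\phi(z,(i,w))=\sqrt{\frac{1-\eta wz}m}\;g_{i,z}.$$

The second feature records the first noise sign in the posterior covariance, where it can influence AMF.

**Lemma B.4.** *There are absolute constants $m_0,c_2,c_3>0$ such that the following holds for $m_0\le m\le c_2\sqrt d$. In each of the first $n$ rounds, closed-loop AMF selects a task of gain at least $1/(16n)$. With probability $1-O(1/d)$, every exposed task then has action error at least $c_3d^{3/4}/\sqrt n$.*

*Proof.* For each $i$, draw in advance the signs $\epsilon_{i,k}$ to be used at the switch on the $k$-th selection of index $i$. Let $w_{i,k}$ be the sign that AMF chooses on that selection. Write $Z_{i,k}$ and $T_{i,k}$ for the partial sums of $\epsilon_{i,k}$ and $w_{i,k}$. Let $N_i$ be the current number of selections of index $i$, and abbreviate $Z_i=Z_{i,N_i}$ and $T_i=T_{i,N_i}$.

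*Step 1: the counts stay balanced.* Fix $i$, and write the precision of $g_{i,z}$ as $p_z/m$. Then

$$p_\pm\ge m,\qquad|p_++p_--2m-N_i|\le\eta N_i,\qquad p_+-p_-=Z_i-\eta T_i.$$

With $Q=(p_++1)(p_-+1)-\eta^2$, the probe part of the gain of $(i,w)$ is

$$\frac1{16d}\sum_{z=\pm1}\log\Big(1+\frac{1-\eta wz}{p_z}\Big)=\frac1{16d}\log\frac{Q+\eta w(p_+-p_-)}{p_+p_-}.\tag{6}$$

If $N_i<m$, the inequality $1/p_++1/p_-\ge4/(p_++p_-)$ shows that (6) is at least $(4/3-o(1))/(16n)$. If $N_i=8m$, then $\max_zp_z\ge(5-4\eta)m$, so (6) is at most $(6/5+o(1))/(16n)$. Both error terms vanish uniformly as $m\to\infty$.

By Lemma B.1, the exposed part is at most $2/(n\sqrt d)$. Some index has $N_i<m$ until $n$ rounds are complete. For large $m$ and $d$, induction therefore shows that only auxiliary tasks are selected, that their gains are at least $1/(16n)$, and that all $N_i\le8m$.

*Step 2: AMF follows the noise.* Suppose that $|Z_i|\ge\sqrt m/48$. Since $\eta|T_i|\le\sqrt m/96$, the difference $p_+-p_-$ has the sign of $Z_i$ and magnitude at least $\sqrt m/96$. Also $Q\le36m^2$. By (6), the choice $w=\operatorname{sign}Z_i$ exceeds the opposite choice in probe part by at least

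$$\frac{\eta|p_+-p_-|}{8dQ}\ge\frac{c'}{nm},$$

for an absolute constant $c'>0$. For small $c_2$, this is larger than $2/(n\sqrt d)$. Consequently,

$$w_{i,k+1}=\operatorname{sign}Z_{i,k}\quad\text{whenever }|Z_{i,k}|\ge\sqrt m/48.\tag{7}$$

*Step 3: the alignment accumulates.* After $n$ rounds, summation by parts gives

$$\sum_iT_iZ_i=\sum_i\sum_{k\le N_i}w_{i,k}Z_{i,k-1}+\sum_i\sum_{k\le N_i}T_{i,k}\epsilon_{i,k}.\tag{8}$$

Call a pair $(i,k)$ with $0\le k<8m$ *bad* if $|Z_{i,k}|<\sqrt m/48$. Every atom of $Z_{i,k}$ has mass at most $(k+1)^{-1/2}$. For large $m$, the expected number of bad pairs for each $i$ is thus at most

$$(\sqrt m/48+1)\cdot2\sqrt{8m}\le m/8.$$

These numbers are independent over $i$ and bounded by $8m$. With probability $1-O(1/d)$, at most $n/4$ pairs are bad. By (7), the first sum in (8) is then at least

$$\Big(\frac{3n}4-\frac n4\Big)\frac{\sqrt m}{48}=\frac{n\sqrt m}{96}.$$

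Ordered by round, the second sum in (8) is a martingale with $n$ increments bounded by $8m$. Its magnitude is at most $10^{-3}n\sqrt m$ with probability $1-O(1/d)$.

Doob's inequality gives $\mathbb E\max_{k\le8m}Z_{i,k}^2\le32m$. By independence over $i$, we have $\sum_i|Z_i|\le6d\sqrt m$ with probability $1-O(1/d)$. On these three events, using $\beta^2N_i\le8\cdot10^{-5}$ and $|T_i|\le8m$,

$$\sum_i\frac{T_iZ_i}{1+\beta^2N_i}\ge\Big(\frac1{96}-10^{-3}-384\cdot10^{-5}\Big)n\sqrt m\ge\frac{n\sqrt m}{200}.$$

*Step 4: the resulting bias.* Here $\Lambda\le1+\beta^2n/d\le2$, and (3) reads

$$\hat\theta_e=-\frac\beta{\Lambda\sqrt d}\Big(\beta^2\sum_i\frac{T_iZ_i}{1+\beta^2N_i}-\sum_i\sum_{k\le N_i}w_{i,k}\epsilon_{i,k}\Big).$$

By Step 3, the first term in parentheses is at least $10^{-5}d\sqrt m/200$. The second is a martingale of variance $dm$. With probability $1-O(1/d)$, its magnitude is at most half of that lower bound. Hence $|\hat\theta_e|$ is at least a constant times $\sqrt d$. Multiplying by $bd^{-1/4}$ proves the claim. ∎

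### B.5 Proofs of Theorems 4.3(2) and 4.4(2)

Use the block of Appendix B.3 for the open-loop result, and that of Appendix B.4 for the closed-loop result. For $j\ge j_0$, set

$$d_j=\lceil2^{\alpha j^2}\rceil,\qquad m_j=\lceil2^{(1-\alpha)j^2}\rceil,\qquad n_j=d_jm_j,\qquad\omega_j=2^{j_0-1-j}.$$

Choose $j_0$ so large that the relevant lemma applies to every block. For Lemma B.4 this is possible because $\alpha>2/3$ implies $m_j/\sqrt{d_j}\to0$.

All blocks share the same states and dynamics. Give them disjoint task sets and orthogonal feature spaces, and give block $j$ total target weight $\omega_j$.

**Information gain.** Block $j$ has dimension at most $5d_j$ and squared feature norms at most $2/m_j$. Concavity of the logarithm gives

$$\gamma_N\le3\sum_jd_j\log(1+N/n_j)=O\Big(N^\alpha\sum_j(n_j/N)^\alpha\log(1+N/n_j)\Big)=O(N^\alpha).$$

The last sum is bounded uniformly in $N$, because $0<\alpha<1$ and $n_j$ grows at least geometrically.

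**Scheduling.** The gain of a task in block $j$ is $\omega_j$ times its gain in that block alone. Gains within a block are at most $\frac12\log3$, each block is finite, and $\omega_j\to0$. So the maxima are attained. The demonstrations allocated to block $j$ form a run of AMF on that block alone.

Let $t_j$ be the round in which block $j$ receives its $n_j$-th demonstration. Until then, the selected criterion value is at least $\omega_j/(16n_j)$. Lemma A.1 therefore gives

$$\frac{t\,\omega_j}{16n_j}\le C\log^2(2t)\qquad\text{for all finite }t\le t_j.$$

In open loop, $C$ and $t_j$ are deterministic. In closed loop, $C$ is almost surely finite and does not depend on $j$. Since $t_j\ge n_j$ and $\omega_j=n_j^{-o(1)}$, it follows that $t_j$ is finite and $t_j=n_j^{1+o(1)}$.

**Conclusion.** In open loop, Lemma B.3 gives

$$\mathbb E\,\mathrm{gap}_{t_j}\ge c_1\omega_j\big(\sqrt{d_j/n_j}+d_j^{5/4}/n_j\big)=t_j^{\rho(\alpha)-o(1)}.$$

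In closed loop, $\sum_j1/d_j<\infty$. By Lemma B.4 and Borel–Cantelli, almost surely for all large $j$,

$$\mathrm{gap}_{t_j}\ge\tfrac12c_3\,\omega_j\,d_j^{3/4}/\sqrt{n_j}=t_j^{3\alpha/4-1/2-o(1)}.$$

The matching upper bounds are Theorem 4.3(1) and Theorem 4.1. ∎

**Bounded rewards.** The run of AMF does not depend on the reward. In the closed-loop example, the action error on the exposed tasks of block $j$ exceeds $1$ at time $t_j$ for all large $j$. With the reward $-\min\{|a|,1\}$, this gives $\mathrm{gap}_{t_j}\ge\omega_j/2=t_j^{-o(1)}$.

**Full support.** The auxiliary tasks need not have weight zero. Moving a fraction $\zeta$ of a block's weight to them changes each gain in that block by at most $\zeta$. Every comparison between tasks above has a positive margin depending only on $d$ and $n$. For small enough $\zeta$, chosen separately in each block, the lower bounds on the gap therefore also hold with $\mu_c$ of full support.

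## C. Useful inequalities

**Lemma C.1.** *If demonstration $t+1$ has features $\phi_0,\dots,\phi_{H-1}$ and $\phi(x)\ne0$, then*

$$\log\frac{\sigma_t(x)}{\sigma_{t+1}(x)}\le\frac12\sum_h\frac{(\phi(x)^\top V_t^{-1}\phi_h)^2}{\sigma_t^2(x)}.$$

*Proof.* Let $v=V_t^{-1/2}\phi(x)/\sigma_t(x)$ and $A=\sum_hV_t^{-1/2}\phi_h\phi_h^\top V_t^{-1/2}$. By Jensen's inequality, the variance ratio $v^\top(I+A)^{-1}v$ is at least $(1+v^\top Av)^{-1}$. Now use $\log(1+y)\le y$. ∎

**Lemma C.2** (Abbasi-Yadkori, 2013). *Suppose that the features are predictable elements of a separable Hilbert space and that the noise is conditionally $1$-sub-Gaussian. With probability at least $1-\delta$, simultaneously for all $n$,*

$$\|S_n\|_{V_n^{-1}}^2\le\log\det V_n+2\log(1/\delta).$$

**Lemma C.3** (Hsu et al., 2012). *Let $X_t$ be independent, centered, symmetric random matrices with $X_t\preceq bI$. Suppose that $\sum_t\mathbb EX_t^2$ has norm at most $v$ and trace at most $vD$. Then, for all $y>0$,*

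$$\Pr\Big[\lambda_{\max}\Big(\sum_tX_t\Big)>\sqrt{2vy}+\frac{by}3\Big]\le\frac{Dy}{\exp(y)-y-1}.$$

The hypotheses of Lemma C.3 are preserved under finite-dimensional compression. The bound therefore extends to operators on a separable Hilbert space by monotone convergence.
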